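# LEARNING ONE COMPONENT OF AN ARBITRARY MIXTURE OF GAUSSIAN LINEAR REGRESSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately one component of a mixture of linear regressions can be learned when nothing is known about the others. The features are standard Gaussian in $\mathbb R^d$ and the noise is $\mathcal N(0,\sigma^2)$. Each sample has its own slope, drawn independently of the features from an arbitrary law.

We give an algorithm that returns at most $2/\tau$ vectors and locates, within $O(r)$, every component of weight at least $\tau$ and norm at most $R$. For $\tau\le 1/2$ it uses $d\cdot\mathrm{polylog}(R/r)\cdot\tau^{-O(1+\sigma/r)}$ samples and a number of real operations polynomial in the sample size. If a component is farther than a known $\Delta$ from all others, accuracy $\varepsilon\Delta$ is reached with the last factor replaced by $(\tau\varepsilon)^{-O(1+\sigma/\Delta)}$.

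Both exponents are optimal up to constants when $d\ge\log(1/\tau)$ and $r/\sigma$, $\Delta/\sigma$, $\varepsilon$ are small. In particular, for such $d$, for $R\ge\sigma$, and for $n$ above a fixed polynomial in $d$, $1/\tau$ and $\log(R/\sigma)$, the minimax error without separation is $\Theta(\sigma\log(1/\tau)/\log n)$, and it is attained in polynomial time.

## 1 INTRODUCTION

This work is **motivated** by a proposal in *Iteratively Learning from the Best* (ILFB): fit the part of the data that one wants, and build no model for the rest. For mixed linear regression, ILFB alternates between keeping the smallest residuals and refitting by least squares. Its guarantee needs a warm start, and it ends at an error of order $\sigma$.

The simulations in that paper show that more data do not remove this error. Indeed, with two components and $\sigma>0$, a true slope is not a fixed point of the population update, because the retained samples of the other component pull the fit towards their own slope.

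This leaves two questions. Can a light component be found efficiently, with no warm start and no bound on the number of other components? And does the error of order $\sigma$ belong to the problem or only to the algorithm? We answer both for Gaussian features.

**Main idea** Samples should be selected by the distance of their hidden slope from the current model. That distance is not observed. However, a signed function of the residual can have, in expectation, the effect of a nonnegative weight on it.

The obvious weight is a Gaussian bump, which costs $\tau^{-O(\sigma^2/r^2)}$ samples to simulate through the noise. We use a Fejér kernel, placed at the endpoint of an interval, where polynomials have quadratically finer resolution. This lowers the exponent to $\sigma/r$. The same kernel gives every weighted moment matrix trace at most one, and this bound replaces the number of components throughout the analysis.

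### OUR RESULTS AND PAPER OUTLINE

Section 3 gives the model and the algorithm. All results assume standard Gaussian features and Gaussian noise.

**(1) Arbitrary mixtures (Section 4):** We locate every ball of radius $r$ and mass $\tau$ in the slope law whose center has norm at most $R$. The cost is polynomial in $d$, $1/\tau$ and $\log(R/r)$ when $r\gtrsim\sigma$. It grows as $\tau^{-O(\sigma/r)}$ for smaller $r$.

**(2) Isolated components (Section 4):** A component at a known distance $\Delta$ from the others is learned at a polynomial rate, with exponent of order $\min\{1,\Delta/\sigma\}$.

**(3) Matching lower bounds (Section 5):** When $d\ge\log(1/\tau)$ and the noise dominates the scale sought, neither exponent can be improved beyond a constant factor, even with unlimited computation.

Section 6 discusses limitations. The proofs are in the appendices.

## 2 RELATED WORK

**Iterative trimming** ILFB and Shen & Sanghavi (2019a; 2019b) analyze selection by small loss. Ray et al. (2018) find a single component using side information.

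**Mixed linear regression** For $k$ components, the dependence on $k$ fell from exponential (Li & Liang, 2018) to subexponential (Chen et al., 2020) and then quasipolynomial (Diakonikolas & Kane, 2020). Diakonikolas & Kane (2025) obtain polynomial-time density estimation when the noise is comparable to the slopes.

The closest algorithmic work is *Learning Mixtures of Linear Regressions in Polynomial Time* (arXiv:2612.50967). It treats $k$-component mixtures, using tensor trains and rounds of improving and pruning centers. We claim neither that architecture nor polynomial time for finite mixtures as new. Our contribution is the guarantee for an arbitrary slope law, together with its sharp dependence on the noise. Arbitrary slope laws appear in low-dimensional statistics as random coefficient regression (Beran & Hall, 1992).

**Robust regression** List-decodable regression also allows any number of other components. It gives error $O(\sigma/\tau)$ at cost $d^{\mathrm{poly}(1/\tau)}$ (Karmalkar et al., 2019), and statistical query algorithms cannot avoid a cost of this form for arbitrary outliers (Diakonikolas et al., 2021). For responses corrupted adaptively, Diakonikolas et al. (2026) find gaps between statistical and efficient rates. In our model the two rates agree.

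**Mean-shift contamination** In the analogous location problem with a constant fraction of shifted samples, the optimal rate is $1/\sqrt{\log n}$ (Kotekal & Gao, 2025; Diakonikolas et al., 2025). Regression turns out to be quadratically faster. Regev & Vijayaraghavan (2017) found the separation at which Gaussian mixtures become learnable from polynomially many samples.

**Others** We borrow several ideas:

- Descent by Fourier statistics of residuals is from Chen et al. (2020).
- Nested tensor subspaces are from Liu & Li (2022) and Diakonikolas & Kane (2025).
- Spectral truncation under a trace bound appears in Diakonikolas et al. (2025) and Bakshi et al. (2025).
- Our rounding adapts conditioning on local measurements (Brandão & Harrow, 2013) and the Hellinger argument from Bayesian consistency.
- Quadratic savings by Chebyshev polynomials are classical (Newman & Rivlin, 1976).

## 3 ITERATIVE FEJÉR REFITTING (IFR)

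**Statistical setting** Let $\mu$ be any probability measure on pairs $(\theta,h)\in\mathbb R^d\times[0,\infty)$. The samples are independent copies of $(x,y)$, where

$$y=\langle\theta,x\rangle+\sqrt{\sigma^2+h^2}\,g,\qquad (\theta,h)\sim\mu,\quad x\sim\mathcal N(0,I_d),\quad g\sim\mathcal N(0,1), \tag{1}$$

and the three draws are independent. The level $\sigma\ge0$ is known. The usual model has $h\equiv0$; allowing $h>0$ lets the bad components be noisier.

For $a\in\mathbb R^d$ put

$$\rho_a=\sqrt{\|\theta-a\|^2+h^2},\qquad B(a,r)=\{(\theta,h):\rho_a\le r\}.$$

Call $a$ **$(\tau,r)$-heavy** if $\mu(B(a,r))\ge\tau$. An atom $(\theta^\star,0)$ is **$\Delta$-isolated** if $B(\theta^\star,\Delta)$ carries no other mass.

Throughout, $\tau,\delta\in(0,1/2]$, and $c$, $C$ and implied constants are absolute. Time is counted in real arithmetic, with elementary functions, Gaussian sampling and symmetric eigendecomposition available.

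The algorithm uses a small constant $\eta$, fixed in Lemma 6, and two subroutines defined in Appendix B. $\mathrm{Refit}(a,s)$ proposes models at distance $s$ from $a$. $\mathrm{Select}(\mathcal L,t)$ keeps a few well-supported members of a list.

---

**Algorithm 1** IFR

1. **input:** $\tau,\sigma,r,R,\delta$
2. **initialize:** $\mathcal L\leftarrow\{0\}$ and $t\leftarrow\max\{R,64r/\eta\}$
3. **while** $t\ge64r/\eta$ **do**
   - Make five passes, with $t'=t,t/2,\dots,t/16$. In each pass, add $\mathrm{Refit}(a,s)$ to $\mathcal L$ for every $a$ present at the start of the pass and every $s$ in a grid of $[t'/2,t']$ with spacing $\eta t'/4$.
   - $\mathcal L\leftarrow\mathrm{Select}(\mathcal L,t/16)$
   - $t\leftarrow t/2$
4. **return** $\mathcal L$

---

**Comments** Every call uses fresh samples. As in ILFB, a response enters only through its residual under the current model. Unlike in ILFB, the sample weights may be negative, and the refit uses moments of order $O(\log(1/\tau))$.

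## 4 IFR FOR MIXED LINEAR REGRESSION

**Theorem 1 (global recovery).** *Consider model (1) with arbitrary $\mu$. Let $r,R>0$ and $\ell=\log(4+R/r)$. Algorithm 1 uses at most*

$$n=d\,(\ell/\delta)^{C}\,\tau^{-C(1+\sigma/r)}$$

*samples and $\mathrm{poly}(n)$ time, and returns at most $2/\tau$ points. With probability at least $1-\delta$:*

*(a) every $(\tau,r)$-heavy point of norm at most $R$ is within $Cr$ of a returned point;*

*(b) every returned point is $(\tau/2,Cr)$-heavy.*

The law $\mu$ may have infinitely many atoms or none, and it needs no moments. When $\sigma=0$, the cost is polylogarithmic in $1/r$. Appendix B.3 shows that a common noise level need not be known, provided a heavy point of norm at most $R$ exists.

Separation from the other components gives a faster rate.

**Theorem 2 (isolated components).** *In model (1), let $\Delta,R>0$ and $\varepsilon\in(0,1/2]$ be given, and put $\ell=\log(4+R/\Delta)$. There is an algorithm that uses at most*

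$$n=d\,(\ell/\delta)^{C}\,(\tau\varepsilon)^{-C(1+\sigma/\Delta)}$$

*samples and $\mathrm{poly}(n)$ time, and returns at most $2/\tau$ points. With probability at least $1-\delta$, every $\Delta$-isolated atom of mass at least $\tau$ and norm at most $R$ is within $\varepsilon\Delta$ of a returned point.*

The other components need not be separated from one another. Both proofs are in Appendix B.

## 5 LOWER BOUND FOR MIXED LINEAR REGRESSION

In this section $h\equiv0$.

**Theorem 3 (the exponent is necessary).** *There is $c>0$ such that the following holds. Let $d\ge\log(1/\tau)$, $0<\Delta\le c\sigma$ and $0<\varepsilon\le c$. Consider any estimator that returns at most $\tau^{-2}$ points from*

$$n\le(\tau\varepsilon)^{-c\sigma/\Delta}$$

*samples. Then some $\mu$ has a $\Delta$-isolated atom $\theta^\star$, of mass at least $\tau$ and norm at most $\sigma$, such that with probability at least $1/2$ no returned point is within $\varepsilon\Delta$ of $\theta^\star$.*

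The proof is in Appendix C. Since $2/\tau\le\tau^{-2}$, the bound covers our lists.

Let $r_n^\star$ be the infimum of all $r$ for which some estimator has the following property. From $n$ samples it returns at most $2/\tau$ points, and for every $\mu$ and every atom of mass at least $\tau$ and norm at most $R$, one of these points is within $r$ of the atom with probability at least $2/3$.

**Corollary 4 (optimal rate).** *There is an absolute $C'$ such that, if $R\ge\sigma>0$, $d\ge\log(1/\tau)$ and $n\ge d^2(\log(4+R/\sigma)/\tau)^{C'}$, then*

$$r_n^\star\asymp\frac{\sigma\log(1/\tau)}{\log n}.$$

*IFR attains this rate in $\mathrm{poly}(n)$ time.*

*Proof.* Apply Theorem 1 with $\delta=1/3$ and $r=8C\sigma\log(1/\tau)/\log n$. Then $\tau^{-C\sigma/r}=n^{1/8}$ and $d\le n^{1/2}$. Also $\ell\le\log(4+R/\sigma)+\log\log n$, so $(3\ell/\tau)^C\le n^{3/8}$ for large $C'$. Hence $n$ samples suffice.

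For the lower bound, apply Theorem 3 with $\varepsilon=c$ and $\Delta=c\sigma\log(1/\tau)/\log n$. ∎

## 6 DISCUSSION

*(1)* The error of order $\sigma$ seen for ILFB is the right order for a polynomial budget. If $d\asymp\log(1/\tau)$ and $n=\mathrm{poly}(1/\tau)$, no method does better in the worst case. With more samples the error can be driven to zero, logarithmically in general and polynomially for an isolated component.

*(2)* The exponents are sharp only up to absolute constants, and ours are very large. IFR as analyzed here is not a practical method.

*(3)* We rely on Gaussian features that are independent of the slope. The results do not cover labels corrupted after inspecting the features, or the neural models on which ILFB was tested.

## A HELPFUL LEMMAS

The first lemma turns polynomial weights on the hidden distance into weights on residuals.

Given a sample $(x,y)$ and $q\ge1$, draw independent standard Gaussian vectors $g_1,\dots,g_q$ with average $\bar g$, and set

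$$x_i=x/\sqrt q+g_i-\bar g .$$

A covariance computation shows that $x_1,\dots,x_q$ are independent standard Gaussians. They satisfy $x=q^{-1/2}\sum_i x_i$.

**Lemma 5.** *Fix $a$ and $b>0$ with $b\ge\sigma$, and put $z=\exp(-\rho_a^2/b^2)$. Let $q\ge0$. Let $P$ be a real polynomial of degree at most $L$, divisible by $z^{\lceil q/2\rceil}$, with $|P|\le A$ on $[0,1]$. There is an explicit function $\omega$ of the residual $y-\langle a,x\rangle$ with $|\omega|\le Ae^{4L}$ and*

$$\mathbb E[\omega\;x_1\otimes\cdots\otimes x_q]=\int P(z)\Big(\frac{\theta-a}{b}\Big)^{\otimes q}d\mu .$$

*Proof.* Write $P=\sum_k c_kz^k$ and $t_k=\sqrt{2k}/b$. A standard Gaussian vector satisfies $\mathbb E[e^{i\langle v,g\rangle}g]=iv\,e^{-\|v\|^2/2}$. Applying this to each $x_i$ gives

$$\mathbb E\big[e^{it_k(y-\langle a,x\rangle)}x_1\otimes\cdots\otimes x_q\mid\theta,h\big]=e^{-k\sigma^2/b^2}z^k\big(i\sqrt{2k/q}\big)^q\Big(\frac{\theta-a}{b}\Big)^{\otimes q}.$$

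For $q=0$, factors raised to the power $q$ are read as $1$. So we take

$$\omega=\mathrm{Re}\sum_k c_k\,e^{k\sigma^2/b^2}\big(i\sqrt{2k/q}\big)^{-q}e^{it_k(y-\langle a,x\rangle)}.$$

Since $2k\ge q$ and $b\ge\sigma$, we have $|\omega|\le e^L\sum_k|c_k|$. Bernstein's bound on polynomial growth outside an interval gives $|P|\le A(3+\sqrt{10})^L\le A7^L$ on the complex unit circle. Hence $|c_k|\le A7^L$, and $(L+1)(7e)^L\le e^{4L}$. ∎

Fix $\gamma=10^{-5}$. For a center $a$ and a scale $s>0$, define

$$N=N_0+\lceil3\sigma/s\rceil,\qquad b=\frac{\sqrt2\,Ns}{\pi},\qquad \beta=\frac{\rho_a}{s},$$

where $N_0\ge2$ is an absolute integer. Then $\sigma\le b\le Ns$ and $z=\exp(-\pi^2\beta^2/2N^2)$. With $T_N$ the Chebyshev polynomial, put

$$F(z)=\frac{z\,(1-T_N(z))}{N^2(1-z)},\qquad Q=\frac{\pi^2}{4}F .$$

Both are polynomials of degree $N$ divisible by $z$.

**Lemma 6 (the kernel).** *There are absolute $N_0$ and $\eta\in(0,\gamma/2]$ such that:*

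*(i) $0\le F\le1$ and $Q\beta^2\le1$ for all $\beta\ge0$;*

*(ii) $Q\ge e^{-\gamma}$ when $|\beta-1|\le\eta$;*

*(iii) $F\ge3/4$ when $\beta\le1/2$, and $F\le1/4$ when $\beta\ge3/2$.*

*Proof.* Write $z=\cos\alpha$ with $\alpha\in[0,\pi/2]$. Then

$$F=z\,\frac{\sin^2(N\alpha/2)}{N^2\sin^2(\alpha/2)}\in[0,1],\qquad Q\beta^2=\frac{z\log(1/z)}{1-z}\cdot\frac{1-T_N(z)}{2}\le1 .$$

This proves (i), and hence the second half of (iii).

As $N\to\infty$, we have $N\alpha\to\pi\beta$ and $z\to1$ uniformly for $\beta\in[0,2]$. So $F$ converges uniformly there to $\sin^2(\pi\beta/2)/(\pi\beta/2)^2$. This limit is continuous, equals $4/\pi^2$ at $\beta=1$, and is at least $8/\pi^2>3/4$ on $[0,1/2]$. The remaining claims follow. ∎

**Lemma 7 (a soft ball).** *Let $t>0$ and $\xi\in(0,1/2]$, and take $s=2t$. There is a polynomial $P(z)$ of degree $O((1+\sigma/t)\log(1/\xi))$ that maps $[0,1]$ to $[0,1]$, is at least $1-\xi$ on $B(a,t)$, and is at most $\xi$ outside $B(a,3t)$.*

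*Proof.* Take $P=\Pr[\mathrm{Bin}(l,F)>l/2]$ with $l=\lceil8\log(1/\xi)\rceil$. Apply Lemma 6(iii) and Hoeffding's inequality. ∎

## B PROOFS FOR THE UPDATE STEPS

Let $\delta_0\in(0,1/2]$ be a failure probability, chosen in B.3.

### B.1 SELECTION

$\mathrm{Select}(\mathcal L,t)$ takes $P$ from Lemma 7 with $\xi=\tau/8$ and estimates $\int P\,d\mu$ within $\tau/8$ for each $a\in\mathcal L$. By Lemma 5 with $q=0$ and Chebyshev's inequality, each estimate needs $\tau^{-O(1+\sigma/t)}/\delta_0$ samples to succeed with probability $1-\delta_0$.

A point *passes* if its estimate is at least $3\tau/4$. The subroutine returns a maximal set of passing points with pairwise distances above $6t$.

**Lemma 8.** *If all estimates succeed, then every returned point is $(\tau/2,3t)$-heavy, at most $2/\tau$ points are returned, and every $(\tau,t)$-heavy member of $\mathcal L$ is within $6t$ of a returned point.*

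*Proof.* The estimate lies between $\mu(B(a,t))-\tau/4$ and $\mu(B(a,3t))+\tau/4$. So $(\tau,t)$-heavy points pass, and passing points are $(\tau/2,3t)$-heavy. The returned points have disjoint balls of radius $3t$, which bounds their number. Maximality gives the last claim. ∎

We truncate the output at $2/\tau$ points, which matters only on failure.

### B.2 REFITTING

**Lemma 9.** *$\mathrm{Refit}(a,s)$ uses $d\,\tau^{-O(1+\sigma/s)}/\delta_0$ samples and time polynomial in that bound. It returns $\tau^{-O(1)}\log(2/\delta_0)$ points. Suppose $a^\star$ is $(\tau,r)$-heavy and*

$$r\le\eta s/2,\qquad \big|\,\|a^\star-a\|-s\,\big|\le\eta s/2 .$$

*Then with probability at least $1-\delta_0$ a returned point is within $\|a^\star-a\|/2$ of $a^\star$.*

We define the subroutine during the proof. Let $m$ be the least positive integer with

$$3(4m)^4\le\tau e^{\gamma m}, \tag{2}$$

and put $\lambda=e^{-10\gamma m}$. Thus $m=O(\log(1/\tau))$ and $1/\lambda=\tau^{-O(1)}$.

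Write $u=(\theta-a)/s$, and for $j\le m$ define

$$M_j=\int Q^j\,u^{\otimes j}(u^{\otimes j})^\top d\mu .$$

Since $\|u\|\le\beta$, Lemma 6(i) gives, for every $\mu$,

$$M_j\succeq0,\qquad \operatorname{tr}M_j=\int(Q\|u\|^2)^j\,d\mu\le1. \tag{3}$$

Let $u_\star=(a^\star-a)/\|a^\star-a\|$, and let $\nu$ be $\mu$ conditioned on $B(a^\star,r)$. On that ball $\|(u,h/s)-(u_\star,0)\|\le\eta$. Hence $\|u\|\le e^\gamma$, $\langle u,u_\star\rangle\ge e^{-\gamma}$ and $|\beta-1|\le\eta$ there. Lemma 6(ii) now gives

$$\Sigma_j:=\mathbb E_\nu\big[u^{\otimes j}(u^{\otimes j})^\top\big]\preceq\tau^{-1}e^{\gamma j}M_j,\qquad\operatorname{tr}\Sigma_j\le e^{2\gamma j}. \tag{4}$$

**Step I: building small subspaces.** We construct $V_j\subseteq(\mathbb R^d)^{\otimes j}$ for $j=1,\dots,m$. Put $W_1=\mathbb R^d$, and $W_j=V_{j-1}\otimes V_1$ for $j\ge2$. Compute a symmetric estimate of the compression of $M_j$ to $W_j$, within $\lambda$ in operator norm. Let $V_j$ be spanned by its eigenvectors with eigenvalue above $2\lambda$.

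Let $\Pi_j$ project onto $V_j$, and let $\Pi_j'$ project onto the orthogonal complement of $V_j$ in $W_j$. Each retained unit eigenvector $v$ has $v^\top M_jv>\lambda$. With (3), this yields

$$\dim V_j\le1/\lambda,\qquad\|\Pi_j'M_j\Pi_j'\|_{\rm op}\le3\lambda. \tag{5}$$

The subroutine returns nothing if some dimension is zero or exceeds $1/\lambda$.

To obtain the estimates, apply Lemma 5 with $P=Q^j$ and $q=2j$, and multiply $\omega$ by $(b/s)^{2j}$. This gives the unbiased estimator

$$\omega\,(x_1\otimes\cdots\otimes x_j)(x_{j+1}\otimes\cdots\otimes x_{2j})^\top,\qquad|\omega|\le(3N^2e^{4N})^j\le\Omega:=e^{7Nm}.$$

We compress it to $W_j$, average over samples and symmetrize.

- For $j=1$ and unit vectors $v,v'$, the variable $\omega\langle v,x_1\rangle\langle v',x_2\rangle$ has subexponential norm $O(\Omega)$. Bernstein's inequality and a net of the sphere show that $O(\Omega^2\lambda^{-2}(d+\log(2m/\delta_0)))$ samples suffice.
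- For $j\ge2$, the two tensor factors are independent and isotropic. The compressed estimator therefore has mean squared Frobenius norm at most $\Omega^2(\dim W_j)^2\le\Omega^2\lambda^{-4}$. So $O(m\Omega^2\lambda^{-6}/\delta_0)$ samples suffice.

In each case the failure probability is at most $\delta_0/2m$. Since $\Omega=\tau^{-O(1+\sigma/s)}$, the sample bound follows.

No large tensor is stored. Let $D_j=\dim V_j$, $D_0=1$ and $E_0=1$. An orthonormal basis of $V_j$ has the form $E_j=(E_{j-1}\otimes I_d)A_j$, where $A_j$ is a $dD_{j-1}\times D_j$ matrix with orthonormal columns. We store the $A_j$ and compute $E_j^\top(x_1\otimes\cdots\otimes x_j)$ recursively.

**Step II: the target survives.** We claim that

$$\|\Pi_mu_\star^{\otimes m}\|\ge\tfrac12e^{-2\gamma m}. \tag{6}$$

Let $w=w(u)$ be a tensor with $\|w\|\le e^{\gamma(m-j)}$, and let $(\tilde u,\tilde w)$ be an independent copy of $(u,w)$ under $\nu$. By Cauchy–Schwarz,

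$$\big\|\mathbb E_\nu[\Pi_j'u^{\otimes j}\otimes w]\big\|^2=\mathbb E\big[\langle\Pi_j'u^{\otimes j},\Pi_j'\tilde u^{\otimes j}\rangle\langle w,\tilde w\rangle\big]\le e^{2\gamma(m-j)}\|\Pi_j'\Sigma_j\Pi_j'\|_F .$$

For a positive semidefinite matrix, the squared Frobenius norm is at most the operator norm times the trace. So (4), (5) and (2) give

$$\big\|\mathbb E_\nu[\Pi_j'u^{\otimes j}\otimes w]\big\|\le e^{\gamma m}(3\lambda/\tau)^{1/4}\le\frac{e^{-\gamma m}}{4m}. \tag{7}$$

Let $\Psi=\mathbb E_\nu u^{\otimes m}$ and $\Psi_j=\mathbb E_\nu[\Pi_ju^{\otimes j}\otimes(\Pi_1u)^{\otimes(m-j)}]$. We pass from $\Psi$ to $\Psi_1$ by applying $\Pi_1$ to one factor at a time. Up to the order of factors, each of these $m$ changes has the form in (7) with $j=1$. For $j\ge2$,

$$\Psi_{j-1}-\Psi_j=\mathbb E_\nu[\Pi_j'u^{\otimes j}\otimes(\Pi_1u)^{\otimes(m-j)}]$$

also has that form. Since $\Psi_m=\Pi_m\Psi$, we get $\|\Psi-\Pi_m\Psi\|\le e^{-\gamma m}/2$.

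Now $\langle\Psi,u_\star^{\otimes m}\rangle\ge e^{-\gamma m}$, so $\langle\Psi,\Pi_mu_\star^{\otimes m}\rangle\ge e^{-\gamma m}/2$. As $\|\Psi\|\le e^{\gamma m}$, (6) follows.

**Step III: extracting a direction.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Start with $S_m=I/D_m$, and do the following for $j=m,\dots,1$.

1. Put $\Gamma_j=A_jS_jA_j^\top$. Let $H_j$ be its partial trace over $\mathbb R^{D_{j-1}}$. This is a positive semidefinite $d\times d$ matrix of trace one.
2. Output $a\pm sv_j$, where $v_j$ is a top unit eigenvector of $H_j$.
3. Draw $g_j$ from the density $(g^\top H_jg)\varphi(g)$. To do so, pick an eigenvector with probability equal to its eigenvalue. Give that coordinate a signed $\chi_3$ law, and leave the others standard Gaussian.
4. Put $S_{j-1}=(I\otimes g_j)^\top\Gamma_j(I\otimes g_j)/(g_j^\top H_jg_j)$.

Write $\mathbf g=g_1\otimes\cdots\otimes g_m$. The normalizing factors telescope, so $(g_1,\dots,g_m)$ has density

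$$f=D_m^{-1}\|\Pi_m\mathbf g\|^2\prod_j\varphi(g_j).$$

We compare it with the product density $f_\star=\prod_j\langle u_\star,g_j\rangle^2\varphi(g_j)$. Let $\psi$ be the unit vector along $\Pi_mu_\star^{\otimes m}$. Then $\|\Pi_m\mathbf g\|\ge|\langle\psi,\mathbf g\rangle|$. Under Gaussian measure $\mathbf g$ is isotropic, so (5) and (6) give

$$\int\sqrt{ff_\star}\ge D_m^{-1/2}\langle\psi,u_\star^{\otimes m}\rangle\ge\tfrac12e^{-7\gamma m}. \tag{8}$$

Call step $j$ *bad* if $u_\star^\top H_ju_\star\le15/16$. This is determined before $g_j$ is drawn. At a bad step, compare the densities $p=(g^\top H_jg)\varphi$ and $p_\star=\langle u_\star,g\rangle^2\varphi$.

The statistic $\langle u_\star,g\rangle^2$ has mean $1+2u_\star^\top H_ju_\star$ under $p$ and mean $3$ under $p_\star$. Its second moment is at most $15$ under both. Factoring $p-p_\star$ and applying Cauchy–Schwarz gives

$$\tfrac18\le2\sqrt{15}\,\|\sqrt p-\sqrt{p_\star}\|_2,\qquad\text{so}\qquad\int\sqrt{pp_\star}\le1-\tfrac1{7680}\le e^{-8\gamma}.$$

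Integrate the variables in the reverse of the order in which they were drawn. The paths on which every step is bad contribute at most $e^{-8\gamma m}\le e^{-7\gamma m}/4$ to the integral in (8). The other paths thus contribute at least $e^{-7\gamma m}/4$. By Cauchy–Schwarz, their probability under $f$ is at least $e^{-14\gamma m}/16$.

At a step that is not bad, all eigenvalues of $H_j$ but the largest are below $1/16$. Hence $\langle v_j,u_\star\rangle^2>7/8$, and one of $\pm v_j$ is within $0.36$ of $u_\star$. The corresponding output is within $(0.36+\eta/2)s\le\|a^\star-a\|/2$ of $a^\star$.

The subroutine repeats Step III independently $\lceil16e^{14\gamma m}\log(2/\delta_0)\rceil$ times. This proves Lemma 9. ∎

### B.3 PUTTING THINGS TOGETHER

*Proof of Theorem 1.* Choose a maximal set of $(\tau,r)$-heavy points of norm at most $R$ with pairwise distances above $2r$. Call them *targets*. Their balls are disjoint, so there are at most $1/\tau$ of them. Every heavy point of norm at most $R$ is within $2r$ of a target.

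We show that at the start of each round, every target is within $t$ of $\mathcal L$. This holds initially.

Consider the pass at scale $t'$, and suppose a target is within $t'$ of $a\in\mathcal L$. If the distance is at most $t'/2$, then $a$ itself serves. Otherwise some grid value $s$ satisfies the hypotheses of Lemma 9, because $t'\ge4r/\eta$. Either way, the target is within $t'/2$ of the list after the pass.

After five passes, some candidate is within $t/32$ of the target. Since $r\le t/32$, this candidate is $(\tau,t/16)$-heavy. By Lemma 8, a selected point is within $t/32+6t/16<t/2$ of the target. This completes the induction.

At termination $t<64r/\eta$, which gives (a). At least one round is run, and the last selection uses a radius below $8r/\eta$. So Lemma 8 gives (b).

There are $O(\ell)$ rounds, and each starts with at most $2/\tau$ points. The number of calls and estimates is therefore at most $\ell\,\tau^{-O(1)}\log^5(2/\delta_0)$. Take $\delta_0=(\delta\tau/\ell)^{C_1}$ with $C_1$ a large constant. A union bound over calls, estimates and targets bounds the failure probability by $\delta$. Every scale used is at least $r$, which gives the sample and time bounds. ∎

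**Unknown noise** Suppose all components share an unknown noise level $\sigma$, and a $(\tau,r)$-heavy point of norm at most $R$ exists. For $i=0,1,\dots$, run Algorithm 1 with $\sigma_i^2=ir^2$, radius $2r$ and failure probability $\delta/(4(i+1)^2)$. Stop at the first nonempty list.

While $\sigma_i\le\sigma$, model (1) holds with $h^2=\sigma^2-\sigma_i^2$. At the last such $i$ we have $h\le r$, so by (a) the procedure has stopped by then. By (b), it stops with $h\le2Cr$. One more run, with the same $\sigma_i$, radius $(2C+1)r$ and failure probability $\delta/2$, finds all the original heavy points within $O(r)$. Only the constants in Theorem 1 change, and the cost bounds hold on the success event.

*Proof of Theorem 2.* Put $t=\Delta/4$ and run Algorithm 1 with $Cr=t$ and failure probability $\delta/2$. For each returned $a$, take $P$ from Lemma 7 with $\xi=\tau\varepsilon/8$, and set $G=PF$.

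Estimate $\int G\,d\mu$ within $\xi$ and $\int G\,(\theta-a)\,d\mu$ within $t\xi$. Return $a$ plus the ratio of the second estimate to the first. By Lemma 5 with $q=0,1$ and Chebyshev's inequality, $d(\tau\varepsilon)^{-O(1+\sigma/\Delta)}/\delta$ samples make all these estimates succeed with probability $1-\delta/2$.

Let $\theta^\star$ be an atom as in the theorem, and let $a$ be a point of the first list within $t$ of it. The only mass in $B(a,3t)$ is at $\theta^\star$, where $G\ge1/2$. So the atom contributes some $w\ge\tau/2$ to $\int G\,d\mu$.

Outside $B(a,3t)$ we have $G\le\xi$ and $G\|\theta-a\|\le2t\xi F\beta\le2t\xi$, by Lemma 6(i). The two estimates are thus within $2\xi$ of $w$ and within $3t\xi$ of $w(\theta^\star-a)$. The final error is at most

$$\frac{5t\xi}{w-2\xi}\le\frac{20t\xi}{\tau}\le\varepsilon\Delta.\qquad∎$$

## C PROOF OF THE LOWER BOUND

The slope laws in this appendix are supported on the first $k\le d$ coordinates. Write $\hat\mu(\xi)=\int e^{i\langle\xi,\theta\rangle}d\mu$.

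### C.1 WHAT THE SAMPLES CANNOT SEE

**Lemma 10.** *Let $\mu,\mu'$ be laws on $\mathbb R^k$ with $\hat\mu=\hat\mu'$ on $\{\|\xi\|\le K\}$. The corresponding laws of $(x,y)$ are within $2^{1+k/2}e^{-\sigma K/2}$ in total variation.*

*Proof.* Condition on $x$, and let $X$ be its first $k$ coordinates. The two laws of $\langle\theta,X\rangle$ have equal characteristic functions on $[-T,T]$, where $T=K/\|X\|$.

Let $\phi$ be the $\mathcal N(0,\sigma^2)$ density. Let $v$ be the $L^2$ projection of $\sqrt\phi$ onto frequencies in $[-T/2,T/2]$. Then $v^2$ is integrable and has spectrum in $[-T,T]$, so the two laws have the same convolution with $v^2$. The conditional total variation is therefore at most

$$\|\phi-v^2\|_1\le2\|\sqrt\phi-v\|_2=2\Pr[|\mathcal N(0,1)|>\sigma T]^{1/2}\le2\exp\Big(-\frac{\sigma^2K^2}{4\|X\|^2}\Big).$$

The equality is Plancherel's theorem. To average over $X$, use

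$$\frac{\sigma^2K^2}{4\|X\|^2}\ge\frac{\sigma K}2-\frac{\|X\|^2}4,\qquad\mathbb E\,e^{\|X\|^2/4}=2^{k/2}.\qquad∎$$

We will construct a family $\{\mu_a\}$ and a prior on $a$ such that:

- **(P1)** $a$ is a $\Delta$-isolated atom of $\mu_a$, of mass at least $\tau$, and $\|a\|\le\sigma$.
- **(P2)** All the $\hat\mu_a$ agree on $\{\|\xi\|\le K\}$.
- **(P3)** Any fixed list of at most $\tau^{-2}$ points comes within $\varepsilon\Delta$ of $a$ with prior probability at most $1/4$.

If the data came from one fixed member of the family, (P3) would bound the average success probability by $1/4$. By (P2) and Lemma 10, using data from $\mu_a$ adds at most $1/4$ as long as

$$n\le\tfrac18\,2^{-k/2}e^{\sigma K/2}. \tag{9}$$

So under (9), some $\mu_a$ defeats the estimator with probability at least $1/2$.

### C.2 THE COST OF A SMALL WEIGHT: $\varepsilon\ge\tau^{22}$

We use two classical facts.

- For every $k$ there is a self-dual lattice $\Lambda\subset\mathbb R^k$ whose minimum distance $\lambda_1$ is at least $c_0\sqrt k$, with $c_0\in(0,1]$ absolute. This is the Conway–Thompson theorem (Milnor & Husemoller, 1973, Ch. II). For $k=1$ we take $\Lambda=\mathbb Z$.
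- For $\nu>0$, the Bessel function satisfies $\Gamma(\nu+1)(2/w)^\nu J_\nu(w)=\prod_{i\ge1}(1-w^2/j_i^2)$, where $j_i>\nu$ and $\sum_i j_i^{-2}=1/(4\nu+4)$ (Watson, 1944, Ch. XV).

Put $K=c_0^2k/(2\Delta)$ and $\kappa=\pi\lambda_1/(4K)$. Let $\Phi$ be the inverse Fourier transform of the indicator of $\{\|\xi\|<3K\}$, normalized so that $\|\Phi\|_2=1$. Define

$$\mu_a=\kappa^k\sum_{\theta\in a+\kappa\Lambda}\Phi(\theta)^2\,\delta_\theta .$$

Let $a$ be uniform on the ball of radius $k/(12K)=\Delta/(6c_0^2)$ in $\mathbb R^k$.

**(P2).** For $\|\xi\|\le K$, both $\Phi$ and $\Phi e^{i\langle\xi,\cdot\rangle}$ have spectrum in the ball of radius $4K=\pi\lambda_1/\kappa$. The translates of this ball by the reciprocal lattice $(2\pi/\kappa)\Lambda$ have disjoint interiors. Parseval's identity for Fourier series then gives

$$\hat\mu_a(\xi)=\int\Phi(\theta)^2e^{i\langle\xi,\theta\rangle}d\theta ,$$

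which does not depend on $a$. Taking $\xi=0$ shows that $\mu_a$ is a probability measure.

**(P1).** Distinct atoms are at least $\kappa\lambda_1\ge\pi\Delta/2$ apart, and $\|a\|\le\sigma$ when $c$ is small.

Let $\mathsf v_k\ge(2/\sqrt k)^k$ be the volume of the unit ball. Then $\kappa^k\Phi(0)^2=\mathsf v_k(3\lambda_1/8)^k$. The ratio $\Phi(a)/\Phi(0)$ is the Bessel product with $\nu=k/2$ and $w=3K\|a\|\le\nu/2$. Since $1-t\ge e^{-2t}$ on $[0,1/4]$, the ratio is at least $e^{-k/16}$. Thus

$$\mu_a(\{a\})\ge\mathsf v_k(3\lambda_1/8)^ke^{-k/8}\ge e^{-C_0k}$$

for an absolute $C_0\ge1$. When $k=1$, the middle expression equals $\frac34e^{-1/8}>\frac12$.

Choose $k=\max\{1,\lfloor\log(1/\tau)/C_0\rfloor\}$. Then the atom has mass at least $\tau$. Also $k\le d$ and $\log(1/\tau)\le2C_0k$.

**(P3).** By comparing volumes, a list covers prior mass at most

$$\tau^{-2}(6c_0^2\varepsilon)^k\le(6e^{4C_0}\varepsilon)^k .$$

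This is at most $1/4$ when $c$ is small.

When $\sigma/\Delta$ exceeds a large constant, the right side of (9) is at least

$$\exp\big(c_0^2k\sigma/(8\Delta)\big)\ge\tau^{-c_1\sigma/\Delta}$$

for an absolute $c_1>0$. Since $\tau\varepsilon\ge\tau^{23}$, Theorem 3 follows in this case.

### C.3 THE COST OF HIGH ACCURACY: $\varepsilon<\tau^{22}$

Here $k=1$. We hide a small shift of the atom by adjusting mass far from it.

**Lemma 11.** *For $a,K,L>0$ there is a real signed measure $\zeta$ on $\{|\theta|\ge L\}$ with total variation norm at most $aKe^{KL}$ and $\hat\zeta(t)=1-e^{iat}$ for $|t|\le K$.*

*Proof.* Consider the entire functions $f(w)=\int_{-K}^K\psi(t)e^{iwt}dt$ with $\psi\in L^1$. Put $\|f\|_\ast=\sup\{|f(\theta)|:\theta\in\mathbb R,\ |\theta|\ge L\}$.

Slit the plane along $(-\infty,-L]$ and $[L,\infty)$. On this domain the principal root satisfies $\mathrm{Re}\sqrt{L^2-w^2}\ge|\mathrm{Im}\,w|$, and its real part tends to zero at the slits. So $f(w)e^{-K\sqrt{L^2-w^2}}$ is bounded and analytic, with boundary modulus at most $\|f\|_\ast$. The Phragmén–Lindelöf principle gives $\sup_{\mathbb R}|f|\le e^{KL}\|f\|_\ast$.

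Bernstein's inequality $\sup_{\mathbb R}|f'|\le K\sup_{\mathbb R}|f|$ then yields

$$|f(0)-f(a)|\le aKe^{KL}\|f\|_\ast .$$

These functions vanish at infinity on $\mathbb R$. By the Hahn–Banach and Riesz theorems, there is a complex measure $\zeta$ on $\{|\theta|\ge L\}$, of the required norm, with $\int f\,d\zeta=f(0)-f(a)$ for all of them. As $\psi$ is arbitrary, $\hat\zeta(t)=1-e^{iat}$ on $[-K,K]$. The conjugate measure satisfies the same identity, so we may take the real part. ∎

Let $J=\lceil4\tau^{-2}\rceil$. Then $3J^2\le75\tau^{-4}\le\tau^{-11}$, so $3J^2\varepsilon\le\sqrt\varepsilon$. Put

$$K=\frac{\log(1/\varepsilon)}{6\Delta},\qquad L=2\Delta,\qquad a_i=3i\varepsilon\Delta<\Delta\quad(1\le i\le J).$$

Let $\zeta_i$ be the measure from Lemma 11 for $a_i$. Each has total mass $\hat\zeta_i(0)=0$, and

$$\sum_i\|\zeta_i\|\le3J^2\varepsilon\,K\Delta\,e^{2K\Delta}\le\sqrt\varepsilon\,e^{3K\Delta}=1 .$$

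Add mass at the point $L$ to $\sum_i|\zeta_i|$ to obtain a probability measure $\zeta_0$. Define

$$\mu_{a_i}=\tfrac12\big(\delta_{a_i}+\zeta_i+\zeta_0\big),$$

and give the $a_i$ the uniform prior.

Each $\mu_{a_i}$ is a probability measure with a $\Delta$-isolated atom of mass $1/2$ at $a_i$, which gives (P1). On $[-K,K]$ all the transforms equal $(1+\hat\zeta_0)/2$, which gives (P2). A point is within $\varepsilon\Delta$ of at most one $a_i$, which gives (P3).

The right side of (9) equals $\varepsilon^{-\sigma/(12\Delta)}/(8\sqrt2)$. Since $\tau\varepsilon\ge\varepsilon^2$, this is at least $(\tau\varepsilon)^{-c\sigma/\Delta}$ for small $c$. Theorem 3 is proved. ∎

## REFERENCES

- *Iteratively Learning from the Best.* The source paper (ILFB).
- *Learning Mixtures of Linear Regressions in Polynomial Time.* arXiv:2612.50967.
- Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell & Tang (2025). Learning the closest product state. STOC.
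- Beran & Hall (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*
- Brandão & Harrow (2013). Quantum de Finetti theorems under local measurements with applications. STOC.
- Chen, Li & Song (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. arXiv:1912.07629.
- Diakonikolas, Gao, Kane, Pensia & Xie (2026). Robust regression with adaptive contamination in response. arXiv:2604.04228.
- Diakonikolas, Iakovidis, Kane & Pittas (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.
- Diakonikolas & Kane (2020). Small covers for near-zero sets of polynomials and learning latent variable models. arXiv:2012.07774.
- Diakonikolas & Kane (2025). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- Diakonikolas, Kane, Pensia, Pittas & Stewart (2021). Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.
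- Karmalkar, Klivans & Kothari (2019). List-decodable linear regression. arXiv:1905.05679.
- Kotekal & Gao (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inf. Theory.*
- Li & Liang (2018). Learning mixtures of linear regressions with nearly optimal complexity. arXiv:1802.07895.
- Liu & Li (2022). Clustering mixtures with almost optimal separation in polynomial time. STOC.
- Milnor & Husemoller (1973). *Symmetric Bilinear Forms.* Springer.
- Newman & Rivlin (1976). Approximation of monomials by lower degree polynomials. *Aequationes Math.*
- Ray, Neeman, Sanghavi & Shakkottai (2018). The search problem in mixture models. *JMLR.*
- Regev & Vijayaraghavan (2017). On learning mixtures of well-separated Gaussians. FOCS.
- Shen & Sanghavi (2019a). Learning with bad training data via iterative trimmed loss minimization. arXiv:1810.11874.
- Shen & Sanghavi (2019b). Iterative least trimmed squares for mixed linear regression. arXiv:1902.03653.
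- Watson (1944). *A Treatise on the Theory of Bessel Functions.* Cambridge University Press.
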